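# THE PRICE OF MODEL UNCERTAINTY IN QUICKEST SEARCH OVER CORRELATED SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Infinitely many data sequences are examined in order until one is declared abnormal. Their states form a known stationary Markov chain in which a sequence is abnormal with probability at most $1/2$. All abnormal sequences share one distribution, which is an unknown member of a list of $M$ candidates. This paper asks by what factor the cost of the search can exceed that of an oracle who knows the right candidate. When a normal sequence is followed by an abnormal one with probability at most $1/2$, the worst-case factor is shown to be $(4+o(1))\ln M$. An explicit strategy achieves it uniformly over the distributions, the kernel and the sampling cost, and the constant 4 cannot be lowered for any fixed nonnegative correlation. The effect of the kernel is also determined up to absolute constants. Positive correlation keeps the factor bounded once a correlation length carries information of order $\ln M$, whereas strong negative correlation makes it unbounded even for two candidates.

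***Index Terms***— Quickest search, correlated sequences, model uncertainty, competitive ratio.

## 1. INTRODUCTION

A system that scans channels or production units for an anomaly usually knows normal behavior well, but has only a catalogue of the forms an anomaly may take. Each entry in the catalogue calls for its own test and its own amount of patience before a unit is discarded. A designer therefore needs to know how much is lost by searching for all entries at once.

Quickest search with known distributions was formulated in [1], where a cumulative sum test is shown to be optimal for independent sequences. It is shown in [2] that returning to discarded sequences does not help in that setting. The sample complexity for rare anomalies is bounded in [3], and Markov-dependent sequences are treated in [4].

The model considered here is due to Heydari, Tajer and Poor [5], who let the abnormal distribution be one of $M$ candidates. Their Theorem 2 states that, as the error probability vanishes, a single strategy attains the optimal first-order delay under every candidate. In that limit the uncertainty costs nothing. However, the limit holds the candidates and the kernel fixed, so it measures only the time spent confirming the last sequence. The time spent finding that sequence drops out.

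This paper fixes nothing except $M$. The *price of model uncertainty* is defined as the smallest factor by which one strategy can stay within the oracle's cost under all candidates. For stationary chains with abnormal probability at most $1/2$, three results are proved. Here $\epsilon_0$ is the probability that an abnormal sequence follows a normal one.

- If $\epsilon_0\le 1/2$, an explicit strategy pays at most $(4+O(\delta))\ln(1/\mu_k)+C_\delta$ times the oracle's cost under a candidate of prior weight $\mu_k$, for any small $\delta$. The densities are arbitrary (Theorem 1).
- The constant 4 is sharp, so the worst-case price in this class is $(4+o(1))\ln M$ (Theorem 2).
- With correlation $\lambda\ge0$ and squared Hellinger distances at least $\eta\in(0,1/4]$, the worst-case price has order $1+\min\{1,(1-\lambda)/\eta\}\ln M$. Over all kernels with $\epsilon_0\le1-\beta$, where $0<\beta\le1/2$ and $M\ge2$, it has order $\ln(M/\beta)$ (Theorem 3).

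Other work on unknown distributions combines search with estimation [6], or obtains small-error optimality over finitely many locations [7], [8]. The procedures in [9] adapt to an unknown mean and abundance among independent sequences, up to logarithmic factors. To our knowledge, the worst-case dependence on the number of candidates has not been determined before, even for independent sequences.

Several ingredients are classical. The strategy applies the reset rule of [1] to mixture likelihood ratios [10]. Geometric schedules for unreliable attempts come from competitive search [11], [12]; for example, [12] obtains the ratio $8/p+p/(2-p)$ on a line with detection probability $p$. Lemma 6 below is an instance of Koopman's optimal allocation of search effort [13]. The main new steps are a bound on the oracle that is uniform over all distributions (Lemma 1), and a reduction of arbitrary data-adaptive strategies to effort allocations (Lemma 5).

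## 2. PROBLEM FORMULATION

### 2.1. Data Model

Sequence $i\in\{1,2,\dots\}$ has a hidden state $T_i$, equal to 0 if it is normal and 1 if it is abnormal. The states form a Markov chain with known kernel
$$\mathbb P(T_{i+1}=1\mid T_i=j)=\epsilon_j,\qquad 0<\epsilon_0<1 .$$
Its correlation and its stationary abnormal probability are
$$\lambda=\epsilon_1-\epsilon_0,\qquad p=\frac{\epsilon_0}{1-\lambda}.$$
**Throughout, $\mathbb P(T_1=1)=p$ and $p\le1/2$.** In particular, $\lambda\ge0$ implies $\epsilon_0\le1/2$.

Let $f_0,f_1,\dots,f_M$ be known densities with respect to a common measure. Given the states, all observations are independent. Under $\mathbb P_k$, normal sequences have density $f_0$ and all abnormal sequences have density $f_k$. We also use the reference law $\mathbb P_0$, under which the states are as above but every observation has density $f_0$.

### 2.2. Sampling Model

At time $t$ one sample is drawn from sequence $s_t$, with $s_1=1$. A strategy $\Phi$ then stops and declares $s_t$ abnormal, stays ($s_{t+1}=s_t$), or advances ($s_{t+1}=s_t+1$). It may randomize. Its stopping time is $\tau\ge1$.

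### 2.3. Price of Model Uncertainty

For a sampling cost $c>0$, the cost of [5] under candidate $k$ and the corresponding oracle cost are
$$R_k(\Phi)=\mathbb P_k(T_{s_\tau}=0)+c\,\mathbb E_k\tau,\qquad R_k^*=\inf_\Phi R_k(\Phi)\ \ge c .$$
An *instance* consists of the kernel, the densities and $c$. Its price of model uncertainty is
$$\Pi=\inf_\Phi\ \max_{1\le k\le M}\frac{R_k(\Phi)}{R_k^*}\ \ge 1 .$$

Information is measured by
$$h_k(\sigma)=1-\int f_k^{1-\sigma}f_0^{\sigma},\qquad 0<\sigma<1 .$$
Thus $h_k(1/2)$ is the squared Hellinger distance. The ratio $h_k(\sigma)/\sigma$ is nonincreasing in $\sigma$, because $(1-x^\sigma)/\sigma$ is nonincreasing for each $x\ge0$. We write $h$ when $k$ is fixed. The constant $C$ and the constants in $O(\cdot)$ are absolute, and $C_\delta$ depends only on $\delta$.

## 3. QUICKEST SEARCH ALGORITHM

### 3.1. Limits on the Oracle

Put $\bar p=\max\{p,\epsilon_0\}$ and $\omega=\bar p/(1-\bar p)$.

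**Lemma 1.** *Suppose a strategy has error probability $\alpha$ and mean delay $D<\infty$ under $\mathbb P_k$. Then, for all $\sigma\in(0,1)$,*
$$\min\{1,\bar p/\sigma\}\,h(\sigma)\,D\ \ge\ (1-\sigma)(1-\alpha)-(\omega\alpha)^\sigma. \tag{1}$$
*If $\alpha\le1/8$, then also*
$$\epsilon_0D\ge\tfrac1{16},\qquad h(1/2)\,D\ge\tfrac1{256}. \tag{2}$$

*Proof.* Let $\ell,\ell_1,\ell_2,\dots$ be independent copies of $f_0(Y)/f_k(Y)$ with $Y\sim f_k$, and let $Z=\sup_{n\ge0}\ell_1\cdots\ell_n\ge1$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(Z\ge x)\le1/x$. Hence $\mathbb EZ^\sigma\le1/(1-\sigma)$ for $\sigma<1$.

For $0<\sigma\le1$ define $\kappa_\sigma=\mathbb E(1-(\ell Z)^\sigma)^+$. Since $Z$ has the same law as $\max\{1,\ell Z\}$, for $\sigma<1$ we have
$$\kappa_\sigma=\mathbb EZ^\sigma-\mathbb E(\ell Z)^\sigma=h(\sigma)\,\mathbb EZ^\sigma\le\frac{h(\sigma)}{1-\sigma},\qquad \kappa_1\le\frac{\kappa_\sigma}{\sigma}. \tag{3}$$

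Let $\pi_t$ be the posterior probability under $\mathbb P_k$ that $s_t$ is abnormal. Consider the potential
$$V_\sigma(\pi)=\pi\,\mathbb E\Big(1-\big(\omega Z\tfrac{1-\pi}{\pi}\big)^\sigma\Big)^+,\qquad V_\sigma(0)=0 .$$
It is nondecreasing and vanishes on $[0,\bar p]$. Advancing replaces $\pi$ by $\epsilon_0+\lambda\pi\le\max\{\pi,\bar p\}$, so it does not increase the potential.

Now take a sample from a sequence that is abnormal with probability $\pi>0$, and put $b=(\omega(1-\pi)/\pi)^\sigma$. By Bayes' rule, the expected increase of the potential is
$$\pi\,\mathbb E\Big[\big(1-b(\ell Z)^\sigma\big)^+-\big(1-b\max\{1,(\ell Z)^\sigma\}\big)^+\Big]\le\pi\min\{1,b\}\,\kappa_\sigma .$$
This is at most $\kappa_\sigma$. For $\sigma=1$ it is at most $\min\{\pi,\omega(1-\pi)\}\kappa_1\le\bar p\kappa_1$. Since $V_\sigma\le V_1$, optional stopping gives
$$\mathbb E_kV_\sigma(\pi_\tau)\le\min\{\kappa_\sigma,\bar p\kappa_1\}\,D .$$
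On the other hand, $V_\sigma(\pi)\ge\pi-(\omega(1-\pi))^\sigma/(1-\sigma)$ for $\sigma<1$, and $\mathbb E_k(1-\pi_\tau)=\alpha$. Jensen's inequality and (3) now give (1).

For the first bound in (2), let $n=\lceil1/(2\epsilon_0)\rceil$. The first $n$ sequences are all normal with probability $(1-p)(1-\epsilon_0)^{n-1}\ge1/4$. Hence $\mathbb P_k(\tau>n)\ge1/8$ and $D\ge n/8$.

For the second bound, let $n=\lfloor8D\rfloor$, and let the strategy keep sampling its last sequence after $\tau$. Given the states and the past, the laws of the next sample under $\mathbb P_k$ and $\mathbb P_0$ have Hellinger affinity at least $1-h(1/2)$. The joint laws of the states and the first $n$ steps therefore have affinity at least $(1-h(1/2))^n$. Their total variation distance is thus at most $\sqrt{2nh(1/2)}$. The event $\{T_{s_{\tau\wedge n}}=0\}$ has probability $1-p\ge1/2$ under $\mathbb P_0$ and at most $1/4$ under $\mathbb P_k$. Hence $2nh(1/2)\ge1/16$. ∎

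### 3.2. The Strategy

Fix positive weights $\mu_k$ that sum to one, and $\delta\in(0,0.01]$. Set
$$q=\min\{p,\delta\},\quad r=1+\frac q2,\quad w=\Big\lceil\frac4{\delta(1-\lambda)}\Big\rceil,\quad x_i=\frac{w+1}{\delta}\,r^i,\quad n_i=\lceil x_i\rceil .$$
Time is divided into blocks $i=0,1,\dots$. Block $i$ consists of $w$ ignored samples followed by $n_i$ test samples from one sequence, so its length is at most $(1+\delta)x_i$. Its *score* is
$$S_i=\delta\,\frac{\sum_k\mu_k\prod f_k(Y)}{\prod f_0(Y)}\in[0,\infty],$$
where the products run over its test samples.

A *visit* is a run of blocks that test the same sequence, and the first visit is to sequence 1. At the end of block $i$, let $W$ be the product of the scores of the current visit. The strategy $\Phi_\delta$ acts as follows.

1. If $W<1$, the visit ends. The ignored samples of the next block are used to advance by a number of sequences drawn uniformly from $\{1,\dots,w\}$.
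2. If $W\ge\max\{1,1/(cn_i)\}$, it stops.
3. Otherwise it stays for another block.

It also stops at the deadline $\lceil1/(\delta c)\rceil$. Let $\tau'$ denote its stopping time with the deadline removed.

Given the past and the states of the sequences already visited,
$$\mathbb P_k(\text{a new visit is abnormal}\mid\text{past})\ge(1-\delta)p. \tag{4}$$
Indeed, after leaving a sequence in state $j$, this probability is $p+(j-p)\bar\lambda$, where $\bar\lambda=w^{-1}\sum_{a=1}^w\lambda^a$. If $\lambda\ge0$, then $0\le\bar\lambda\le\delta$. If $\lambda<0$, then $|\bar\lambda|\le|\lambda|/w\le\epsilon_0/w\le\delta p$.

### 3.3. Performance

**Lemma 2.** $R_k(\Phi_\delta)\le\min\{(1+3\delta)\,c\,\mathbb E_k\tau',\ 1+\delta^{-1}+c\}$.

*Proof.* The second bound follows from the deadline. For the first, a score from a normal sequence has mean at most $\delta$, and $n_{i+1}\le2n_i$. By Markov's inequality, a normal visit that begins in block $i$ triggers rule 2 with probability at most
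$$\sum_{j\ge0}\delta^{j+1}cn_{i+j}\le2\delta cn_i .$$
The first blocks of the visits have total length at most $\tau'$, so rule 2 errs with probability at most $2\delta c\,\mathbb E_k\tau'$. The deadline intervenes with probability at most $\delta c\,\mathbb E_k\tau'$. ∎

**Lemma 3.** *Suppose $J=h(\delta)/\delta>0$, and let*
$$n_*=\frac{\ln(1/\mu_k)+2\delta^{-2}\ln(1/\delta)}{(1-\delta)J},\qquad B=\max\Big\{1,\frac1{cn_*}\Big\}.$$
*Then, for every $\sigma\in(0,\delta]$,*
$$\mathbb E_k\tau'\le(4+O(\delta))\,\frac{x_0+n_*}{q}+\frac{18(1+\sigma\ln B)}{\delta\,h(\sigma)}. \tag{5}$$

*Proof.* Let $i_*$ be the first index with $x_i\ge n_*$, and put $x_*=x_{i_*}\le x_0+rn_*$. If block $i\ge i_*$ tests an abnormal sequence, keep only the $k$th term of the mixture. Since $h(\sigma)\ge\sigma J$, this gives
$$\mathbb E\,S_i^{-\sigma}\le(\delta\mu_k)^{-\sigma}e^{-n_ih(\sigma)}\le e^{-\delta n_ih(\sigma)}. \tag{6}$$
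For $\sigma=\delta$, the right side is at most $\delta$.

*Attempts.* Run the strategy with all stopping disabled. The first *attempt* runs from the start of block $i_*$ to the end of the visit containing that block. Each later visit is a further attempt. Let $G\le\infty$ be the number of blocks in an attempt.

Every attempt starts with $W\ge1$. For an abnormal attempt, (6) therefore gives $\mathbb P(G=g)\le\delta^g$, so
$$\mathbb E[r^G;G<\infty]\le2\delta .$$
For a normal attempt other than the first, $\mathbb P(G>g)\le\delta^g$, so
$$\mathbb E\,r^G=1+\frac q2\sum_{g\ge0}r^g\,\mathbb P(G>g)\le1+\frac q2(1+2\delta).$$
By (4), an attempt other than the first is abnormal with conditional probability $\xi\ge(1-\delta)q$. For such an attempt,
$$\mathbb E[r^G;G<\infty\mid\text{past}]\le1-\xi(1-2\delta)+\frac q2(1+2\delta)\le1-\xi\Big(\frac12-4\delta\Big). \tag{7}$$

*Summing over attempts.* Let $I_j$ be the first block of attempt $j$, and define
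$$u_j=\mathbb E_k[x_{I_j};\text{attempt $j$ occurs}],\qquad a_j=\mathbb E_k[x_{I_j};\text{attempt $j$ occurs and is abnormal}].$$
For $j\ge2$, (7) and (4) give
$$u_{j+1}\le u_j-(\tfrac12-4\delta)a_j,\qquad a_j\ge(1-\delta)qu_j .$$

Let $\xi_1$ be the probability that the first attempt is abnormal, so that $a_1=\xi_1x_*$. Summing over the block $i_*-b$ in which its visit began gives
$$\mathbb P_k(\text{the first attempt is normal and }G>g)\le\sum_{b\ge0}\delta^{b+g}\le2\delta^g\qquad(g\ge1).$$
Its normal case thus contributes at most $1-\xi_1+\delta$ to $\mathbb E[r^G;G<\infty]$, and $u_2\le(1-\xi_1+3\delta)x_*$. Telescoping yields
$$\sum_{j\ge1}a_j\le\frac{1+3\delta}{1/2-4\delta}\,x_* . \tag{8}$$
In particular, the expected number of abnormal attempts is at most 3. Also $u_j\to0$, and normal attempts end almost surely. Hence, almost surely, some abnormal attempt never ends.

*Confirmation.* Consider an abnormal attempt starting in block $i$, and imagine that it continues forever. Let $N$ be the number of test samples until the product of its scores first reaches $B$. The cumulative number of test samples at most triples from one block to the next. So for $y\ge n_i$, some block ends with this number in $(y/3,y]$, and (6) gives
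$$\mathbb P(N>y)\le B^\sigma e^{-\delta yh(\sigma)/3}.$$
Including ignored samples, the time needed is at most $2N$, and
$$\mathbb E[2N]\le2n_i+\frac{6(1+\sigma\ln B)}{\delta h(\sigma)},\qquad 2n_i\le\frac{3\delta x_i}{q}.$$

At most $2(1+\delta)x_i/q$ samples precede block $i$. For the attempt that never ends, $\tau'$ is at most this number plus $2N$. Bounding that quantity by its sum over all abnormal attempts gives
$$\mathbb E_k\tau'\le\frac{2+5\delta}{q}\sum_ja_j+\frac{18(1+\sigma\ln B)}{\delta h(\sigma)} .$$
Together with (8), this proves (5). ∎

**Theorem 1.** *The following bounds hold for all densities, all $c>0$ and all $k$.*

*(i) If $\epsilon_0\le1/2$, then for every $\delta\in(0,0.01]$,*
$$R_k(\Phi_\delta)\le\Big[(4+O(\delta))\ln\frac1{\mu_k}+C_\delta\Big]R_k^* .$$

*(ii) For every $\epsilon_0<1$,*
$$R_k(\Phi_{0.01})\le C\Big[1+\ln\frac1{\mu_k}+\ln\frac1{1-\epsilon_0}\Big]R_k^* .$$

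*(iii) If $\lambda\ge0$, then*
$$R_k(\Phi_{0.01})\le C\Big[1+\min\Big\{1,\frac{1-\lambda}{h_k(1/2)}\Big\}\ln\frac1{\mu_k}\Big]R_k^* .$$

*Proof.* Put $R=R_k^*$, $D=R/c$, $\rho=\delta^{1/\delta}$ and $\omega_+=\max\{1,\omega\}$. If $R\ge\rho$, the second bound of Lemma 2 and $c\le R$ give $R_k(\Phi_\delta)\le C_\delta R$. Assume therefore that $R<\rho$. Applying Lemma 1 to nearly optimal strategies shows that (1) and (2) hold with $\alpha=R$ and this $D$. In particular,
$$J\ge2h(1/2)\ge\frac1{128D},\qquad \frac{x_0}{q}\le\frac{C_\delta}{p(1-\lambda)}=\frac{C_\delta}{\epsilon_0}\le C_\delta D. \tag{9}$$

We next choose $\sigma$ so that the last term of (5) is at most $C_\delta(1+\ln\omega_+)D$. Since $1/(cn_*)=D/(Rn_*)$, we have $\ln B\le\ln(1/R)+D/n_*$. Also $\sigma/h(\sigma)\le1/J$ and $n_*J\ge1$. Therefore
$$\frac{1+\sigma\ln B}{h(\sigma)}\le\frac{1+\sigma\ln(1/R)}{h(\sigma)}+D .$$

- If $\omega_+R\le\rho$, choose $\sigma\le\delta$ with $(\omega_+R)^\sigma=\delta$. Then (1) gives $h(\sigma)D\ge1/2$. Moreover $\sigma\ln(1/R)=\ln(1/\delta)+\sigma\ln\omega_+$, and $\sigma/h(\sigma)\le128D$ by (9).
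- If $\omega_+R>\rho$, choose $\sigma=\delta$. Then $\ln(1/R)\le\ln(\omega_+/\rho)$, and $1/h(\delta)\le128D/\delta$ by (9).

The required bound holds in both cases. Lemmas 2 and 3 now give
$$\frac{R_k(\Phi_\delta)}{R}\le(4+O(\delta))\,\frac{\ln(1/\mu_k)+C_\delta}{qJD}+C_\delta(1+\ln\omega_+). \tag{10}$$

(i) Here $\omega_+=1$, and (1) with $\sigma=\delta$ gives $\min\{\delta,\bar p\}JD\ge1-3\delta$. Since $\epsilon_0=p(1-\lambda)\le p(1+\epsilon_0)$, we have $\bar p\le p/(1-p)$. Hence $\min\{\delta,\bar p\}\le q/(1-\delta)$, and $qJD\ge1-4\delta$.

(ii) By (i) we may assume $\epsilon_0>1/2$. Then $p>1/4$, so $q=\delta$, and (9) gives $qJD\ge\delta/128$. Finally, $\omega_+\le1/(1-\epsilon_0)$.

(iii) The bounds $\omega_+=1$ and $qJD\ge1-4\delta$ still hold. In addition, $q\ge\delta p$, $J\ge2h(1/2)$ and (2) give $qJD\ge\delta h(1/2)/(8(1-\lambda))$. ∎

With uniform weights, part (i) gives $\Pi\le(4+o(1))\ln M$, uniformly over instances with $\epsilon_0\le1/2$.

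The constant has a simple interpretation. If blocks grow by a factor $1+g$, reaching the block length that the true candidate needs takes about $1/g$ times that length. Waiting for an abnormal sequence then multiplies the elapsed time by about $q/(q-g)$. The product is smallest at $g=q/2$, where it equals $4/q$.

## 4. LOWER BOUND

An *$(m,d)$-family*, with $0<d\le1/2$, is defined as follows. Let $f_0$ be uniform on $[0,1]$, and let $A_1,\dots,A_m\subset[0,1]$ be independent events of probability $d$ under $f_0$. Candidate $f_a$ is uniform on the complement of $A_a$.

**Lemma 4.** *Let $\lambda\in[0,1)$.*

*(a) For every strategy there is a strategy for independent sequences, with the same $p$, that has the same cost under every candidate.*

*(b) For a member of an $(m,d)$-family and any integer $v\ge1$,*
$$R_a^*\le\frac{c(1/d+v)+p^3}{p(1-\lambda^v)}+c\Big\lceil\frac{3\ln(1/p)}d\Big\rceil .$$

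*Proof.* (a) The chain keeps its state with probability $\lambda$, and otherwise redraws it from the Bernoulli$(p)$ law. Run the given strategy on independent sequences. Whenever it asks to advance, stay with probability $\lambda$ without telling it. This reproduces the joint law of the observations and the current states.

(b) Sample a sequence until an observation falls in $A_a$, which proves that it is normal, and then advance by $v$. Stop when $\lceil3\ln(1/p)/d\rceil$ samples from one sequence have avoided $A_a$. An abnormal visit ends the search, so the expected number of visits is at most $1/(p(1-\lambda^v))$. A normal visit takes at most $1/d+v$ samples on average and causes an error with probability at most $p^3$. ∎

For a strategy and a time $t$, let $N_i$ be the number of samples taken from sequence $i$ by time $\tau\wedge t$. For $x>0$ define
$$F_t(x)=\mathbb E_0\,\#\{i:N_i\ge x\},\qquad\text{so that}\qquad\int_0^\infty F_t(x)\,dx\le t. \tag{11}$$
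The next lemma shows that, for large $m$ and small $p$, only sequences sampled about $(\ln m)/d$ times or more contribute to the search. It allows the strategy to discard sequences adaptively and to pool evidence about $a$ across them.

**Lemma 5.** *Let $\lambda=0$ and $\delta\in(0,1/2]$. Let $n,t\ge1$ be integers with $(1-d)^{-n}\le m^{1-\delta}$. For an $(m,d)$-family and any strategy,*
$$\frac1m\sum_{a}\big[\mathbb P_a(T_{s_\tau}=0)+\mathbb P_a(\tau>t)\big]\ge\exp\Big\{-(1+\delta)pF_t(n)-\frac{2ptd}{\delta m^\delta}-pm^2(pt+3)\Big\}.$$

*Proof.* Let $L_i^a$ be the likelihood ratio of $f_a$ to $f_0$ for the first $\min\{N_i,n\}$ samples of sequence $i$. It is at most $m^{1-\delta}$, and it equals 1 if $N_i=0$. Put $X_i^a=L_i^a\mathbf 1\{N_i<n\}-1\in[-1,m]$.

Write $s=s_{\tau\wedge t}$. The $a$th bracket is at least $\mathbb P_a(T_s=0)$. Changing measure and averaging over the independent states gives
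$$\mathbb P_a(T_s=0)\ge\mathbb E_0\Big[(1-p)\prod_{i\ne s}(1+pX_i^a)\Big].$$
Here the likelihood ratios of sequences with $N_i\ge n$ have been replaced by zero. At most $t$ of the $X_i^a$ are nonzero, and $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. The logarithm of the integrand is therefore at least
$$p\sum_iX_i^a-pm^2(pt+3).$$

The sum $\sum_i(L_i^a-1)$ is a $\mathbb P_0$-martingale evaluated at a bounded stopping time, so it has mean zero. Hence $\mathbb E_0\sum_iX_i^a=-\mathbb E_0\sum_iL_i^a\mathbf 1\{N_i\ge n\}$. Put $\bar L_i=m^{-1}\sum_aL_i^a$. By Jensen's inequality, applied to both $\mathbb E_0$ and the average over $a$, it remains to show that
$$\mathbb E_0\sum_i\bar L_i\mathbf 1\{N_i\ge n\}\le(1+\delta)F_t(n)+\frac{2td}{\delta m^\delta}. \tag{12}$$

Let $\varphi(x)=x\ln x-x+1\ge0$. For $x>0$ and $y\ge0$,
$$\varphi(y)\le\varphi(x)+\varphi'(x)(y-x)+(y-x)^2/x .$$
Under $\mathbb P_0$, each of the first $n$ samples of sequence $i$ multiplies the running values of $L_i^1,\dots,L_i^m$ by independent factors. These factors have mean 1 and variance $d/(1-d)\le2d$. The increment of $\bar L_i$ thus has conditional mean zero and conditional variance at most
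$$\frac{2d}{m^2}\sum_a(L_i^a)^2\le2d\,m^{-\delta}\,\bar L_i .$$
Each sample therefore adds at most $2dm^{-\delta}$ to $\sum_i\varphi(\bar L_i)$ in expectation, and $\mathbb E_0\sum_i\varphi(\bar L_i)\le2tdm^{-\delta}$. Young's inequality $\delta x\le\varphi(x)+e^\delta-1$ gives $x\le1+\delta+\varphi(x)/\delta$. This proves (12). ∎

**Lemma 6.** *For each $\delta>0$ there is $H>1$ such that every $u>0$ and every measurable $\Lambda\ge0$ with $\int_0^\infty\Lambda\le u$ satisfy*
$$\int_{u/H}^{uH}e^{-\Lambda(x)}\,\frac{dx}{x^2}\ge\frac{4-\delta}{u}.$$

*Proof.* By scaling, take $u=1$. Let $g(x)=\min\{1,4x^2\}$. Convexity gives $e^{-\Lambda}\ge g(1-\ln g)-g\Lambda$, and $g/x^2\le4$. Moreover,
$$\int_0^\infty g(1-\ln g)\,\frac{dx}{x^2}=\int_0^{1/2}4(1-2\ln2x)\,dx+\int_{1/2}^\infty\frac{dx}{x^2}=8 .$$
Choose $H$ so that $[1/H,H]$ contributes at least $8-\delta$ to this integral. ∎

**Theorem 2.** *For every sufficiently small $\delta>0$ there is $M_\delta$ with the following property. For all $M\ge M_\delta$ and $\lambda\in[0,1)$, there are an instance with $M$ candidates and correlation $\lambda$, and a prior $\mu$, such that every strategy satisfies*
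$$\sum_k\mu_kR_k(\Phi)\ge(4-O(\delta))\,\ln M\,\sum_k\mu_kR_k^* .$$
*Consequently, the supremum of $\Pi$ over instances with $M$ candidates and $\epsilon_0\le1/2$ is*
$$(4+o(1))\ln M\qquad(M\to\infty).$$
*The same holds when the correlation is fixed at any $\lambda\in[0,1)$.*

*Proof.* Take $H$ from Lemma 6 and put $U=H^{2/\delta}$. Partition $[1/H,UH]$ into intervals $\mathcal I_1,\dots,\mathcal I_Q$, each with endpoint ratio at most $1+\delta$, where $Q$ depends only on $\delta$. Let $y_j$ be the right endpoint of $\mathcal I_j$, and let $\nu_j=\int_{\mathcal I_j}x^{-2}dx$.

Put $m=\lfloor M/Q\rfloor$. The candidates consist of one $(m,d_j)$-family for each $j$. The numbers $d_j$ and $c$ are defined by
$$(1-d_j)^{-\lceil Ky_j\rceil}=m^{1-\delta},\qquad c=\frac p{KU}.$$
With $\delta$, $M$ and $\lambda$ fixed, we take $K$ large and then $p$ small.

*The oracle.* Choose $v$ with $\lambda^v\le\delta$. As $K\to\infty$ we have $Ky_jd_j\to(1-\delta)\ln m$, and in particular $vd_j\to0$. Lemma 4(b) then shows that, for small $p$, each member of family $j$ has oracle cost at most $(1+O(\delta))cKy_j/(p\ln m)$. Also $\sum_j\nu_jy_j\le(1+\delta)\ln(UH^2)=(1+\delta)^2\ln U$. Writing a bar for the average over a family, we obtain
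$$\sum_j\nu_j\bar R_j^*\le(1+O(\delta))\,\frac{cK\ln U}{p\ln m}. \tag{13}$$

*An arbitrary strategy.* By Lemma 4(a), we may assume that the strategy operates on independent sequences. For $u\in[1,U]$, set
$$t_u=\Big\lfloor\frac{Ku}{(1+\delta)p}\Big\rfloor,\qquad\Lambda_u(x)=(1+\delta)\,p\,F_{t_u}(Kx).$$
The function $\Lambda_u$ is nonincreasing, and $\int\Lambda_u\le u$ by (11). Since $1/c=KU/p$, every candidate satisfies
$$R_a(\Phi)\ge\frac{cK}{(1+\delta)p}\int_1^U\big[\mathbb P_a(T_{s_\tau}=0)+\mathbb P_a(\tau>t_u)\big]\,du .$$

Apply Lemma 5 to family $j$ with $n=\lceil Ky_j\rceil$ and $t=t_u$. We have $pt_u\le KU$ and $d_j\le H\ln m/K$. The second term in the exponent is thus at most $2UH\ln m/(\delta m^\delta)$, which is below $\delta$ for $M\ge M_\delta$. The third term is below $\delta$ for small $p$. Hence, for every $x\in\mathcal I_j$,
$$\bar R_j(\Phi)\ge\frac{e^{-2\delta}cK}{(1+\delta)p}\int_1^Ue^{-\Lambda_u(x)}\,du .$$
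Multiply by $x^{-2}$ and integrate over $[1/H,UH]$, which contains $[u/H,uH]$ for each $u\in[1,U]$. Lemma 6 gives
$$\sum_j\nu_j\bar R_j(\Phi)\ge(4-O(\delta))\,\frac{cK\ln U}{p}. \tag{14}$$

Give family $j$ prior mass proportional to $\nu_j$, spread uniformly over its members. Add $M-Qm$ arbitrary candidates with sufficiently small masses. Since $\ln m\ge(1-\delta)\ln M$ for large $M$, (13) and (14) prove the first claim. That claim implies $\Pi\ge(4-O(\delta))\ln M$, and Theorem 1(i) supplies the matching upper bound. ∎

The proof of Lemma 5 never uses the order of the sequences. For $\lambda=0$, the lower bound therefore also holds for strategies that may return to discarded sequences.

## 5. EFFECT OF THE DEPENDENCY KERNEL

The candidates in Theorem 2 are weak relative to the correlation length $1/(1-\lambda)$, and Theorem 1(i) excludes chains that nearly alternate. The next theorem shows that both features matter.

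**Theorem 3.** *The following hold up to absolute constant factors, both from above and from below.*

*(a) Fix $\lambda\in[0,1)$ and $\eta\in(0,1/4]$. Over instances with $M$ candidates, correlation $\lambda$ and $\min_kh_k(1/2)\ge\eta$, the supremum of $\Pi$ is*
$$1+\min\Big\{1,\frac{1-\lambda}{\eta}\Big\}\ln M .$$

*(b) Fix $M\ge2$ and $\beta\in(0,1/2]$. Over instances with $M$ candidates and $\epsilon_0\le1-\beta$, the supremum of $\Pi$ is $\ln(M/\beta)$.*

*Proof.* The upper bounds are parts (iii) and (ii) of Theorem 1 with uniform weights. We prove the lower bounds.

(a) Since $\Pi\ge1$, we may assume $\ln M\ge2$. Take an $(M,d)$-family with $d=2\eta-\eta^2$, so that $h_a(1/2)=1-\sqrt{1-d}=\eta$. Put
$$n=\Big\lfloor\frac{\ln M}{4d}\Big\rfloor\ge\frac{\ln M}{8d},\qquad t=\lfloor n/p\rfloor,\qquad c=p/n .$$
Then $(1-d)^{-n}\le\sqrt M$, and $pF_t(n)\le1$ by (11). Also $c(t+1)\ge1$. For small $p$, Lemmas 4(a) and 5 with $\delta=1/2$ show that every strategy has average cost at least $e^{-3}$.

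For small $p$, Lemma 4(b) with $v=\lceil1/(1-\lambda)\rceil$ gives
$$R_a^*\le\frac{2(1/d+v)}{n}\le\frac{16}{\ln M}\Big(1+\frac{4\eta}{1-\lambda}\Big).$$
This proves (a).

(b) Part (a) with $\lambda=0$ gives a lower bound of order $\ln M$. Adding candidates cannot decrease $\Pi$. It thus suffices to obtain order $\ln(1/\beta)$ with two candidates, for small $\beta$.

Take $\epsilon_0=1-\beta$ and $\epsilon_1=c=\beta$, so that $p=1/2$. Let $f_0$ be uniform on $[0,1]$ and let $f_1$ be uniform on $[0,1/2]$. Let $f_2$ equal $3/2$ on $[0,1/2]$ and $1/2$ on $(1/2,1]$.

The oracle for $f_1$ can take one sample per sequence until a value exceeds $1/2$, then advance once and stop. Its error probability is $\beta$. Each successive pair of sequences yields such a value with conditional probability at least $1/4$, so its mean delay is at most 9. Hence $R_1^*\le10\beta$.

The oracle for $f_2$ can classify sequence 1 from $\lceil32\ln(1/\beta)\rceil$ samples, with error at most $\beta$ by Hoeffding's inequality. It stops there if the verdict is abnormal, and at sequence 2 otherwise. Hence $R_2^*=O(\beta\ln(1/\beta))$.

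Suppose a strategy has $R_k(\Phi)\le\Pi'R_k^*$ for $k=1,2$, with $\Pi'\le\ln(1/\beta)$. Then $\mathbb E_1\tau\le10\Pi'$, so $\mathbb P_1(\tau\le n)\ge1/2$ for $n=\lfloor20\Pi'\rfloor$. On the states and the first $n$ steps, $d\mathbb P_1/d\mathbb P_0\le2^n$ and $d\mathbb P_2/d\mathbb P_0\ge2^{-n}$. Under $\mathbb P_0$ the observations are independent of the states. Therefore
$$O\big(\beta\ln^2(1/\beta)\big)\ge\mathbb P_2(T_{s_\tau}=0)\ge2^{-n-1}\,\mathbb P_0(\tau\le n)\ge4^{-n-1}.$$
It follows that $\Pi'$ is at least a constant multiple of $\ln(1/\beta)$. ∎

In part (a), the oracle must itself cross long runs of normal sequences. Once $\eta/(1-\lambda)$ has order $\ln M$, testing all candidates costs no more than this travel, up to a constant factor. In part (b), the oracle finds an abnormal sequence by proving that its predecessor is normal. That proof is valid under only one of the two candidates, so an uninformed searcher cannot rely on it.

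## 6. CONCLUSION

This paper has determined the worst-case cost of not knowing which of $M$ distributions the abnormal sequences follow, for known stationary chains with abnormal probability at most $1/2$. When $\epsilon_0\le1/2$, this cost is a factor $(4+o(1))\ln M$ over the oracle, and it is achieved by a mixture test on slowly growing blocks. Positive correlation can reduce the factor to a constant, while nearly alternating chains make it unbounded for two candidates. The additive constant $C_\delta$ obtained here is large, so the sharp statement concerns large $M$. The exact price for small $M$, and the case of a nonstationary initial state, remain open.
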